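# Conditionally tight approximation ratios for metric multi-index transportation problems with norm costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the axial $k$-index transportation problem, nonnegative real weights are placed on clusters, each containing one element from each of $k$ sets. Every element must receive its demand, at minimum total cost. We let $k$ be part of the input, assume the triangle inequality, and take the cost of a cluster to be an efficiently computable monotone norm $f$ of its pairwise distances. Queyranne and Spieksma obtained the ratio $2-2/k$ when $f$ is the sum, and $k-1$ when $f$ is the diameter.

We show that the ratio $2+\varepsilon$ is attainable in polynomial time if $f$ is symmetric in all its arguments, and $4+\varepsilon$ if $f$ is only invariant under renumbering the $k$ sets. Both constants are best possible unless 3SAT with $m$ clauses can be solved in time $2^{O(m^{1-\gamma})}$ for some $\gamma>0$. Under this hypothesis, no invariant $f$ admits the ratio $2-\varepsilon$, and an explicit invariant $f$ does not admit $4-\varepsilon$. For arbitrary monotone norms given with the input, $k-1$ is attainable and $k^{1-\varepsilon}$ is NP-hard.

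## 1. Introduction

Let $K=\{1,\dots,k\}$, and let $A_r$, $r\in K$, be disjoint sets with $|A_r|=n_r$. A *cluster* is a member $a=(a(1),\dots,a(k))$ of $A=A_1\times\dots\times A_k$. Each element $i\in A_r$ has a demand $e_{ri}\ge0$, and all $k$ sets have the same total demand. The *axial multi-index transportation problem* is

$$
(kTP)\qquad \min\ \sum_{a\in A}c_ax_a\quad\text{such that}\quad \sum_{a:\,a(r)=i}x_a=e_{ri}\ \ (r\in K,\ i\in A_r),\qquad x\ge 0 .
$$

Its optimal value is denoted by $OPT$. Symmetric nonnegative distances $d(i,j)$ are given between elements of different sets, and they satisfy the triangle inequality within every cluster. The costs are *decomposable*: $c_a=f(d_a)$, where $d_a=(d(a(r),a(s)))_{r<s}$.

For fixed $k$ this is a linear program of polynomial size, so we let $k$ be part of the input. An algorithm has to list the nonzero $x_a$ in time polynomial in $k$, $n=\sum_r n_r$ and the length of the data.

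Queyranne and Spieksma [16] analyzed the Single-Hub and Multiple-Hub heuristics for this problem, extending work of Bandelt, Crama and Spieksma [5] on assignment problems. If $f$ is the $\ell_p$-norm, Theorem 3.2 of [16] gives the ratio $(k-1)(2/k)^{1/p}$. This is $2-2/k$ for sum costs and $k-1$ for diameter costs, and it is unbounded for every $p>1$. For the related sum-of-pairs alignment problem, Bafna, Lawler and Pevzner [4] reach $2-l/k$ for any fixed $l$, which still tends to 2. Altschuler and Boix-Adserà [3] proved that $(kTP)$ with general pairwise costs is hard to solve exactly or with inverse-polynomial error. That leaves open which constant ratios are attainable.

We call $f$ a *norm cost* if, for each $k$, it is nondecreasing, convex, positively homogeneous and not identically zero on $\mathbb R_+^{\binom k2}$. We also require that $f$ can be evaluated in polynomial time to any fixed relative accuracy. Two kinds of symmetry matter.

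* $f$ is *symmetric* if it is unchanged by every permutation of its $\binom k2$ arguments. Examples are the sum, the diameter and the $\ell_p$-norms.
* $f$ is *invariant* if it is unchanged by the permutations of its arguments that come from renumbering $K$. Besides the symmetric costs, examples are the weights of a heaviest star, matching or spanning tree in the cluster.

The lower bounds for these two classes use the following hypothesis.

**(H)** *For no $\gamma>0$ can 3SAT with $m$ clauses be decided in time $2^{O(m^{1-\gamma})}$.*

This is the clause form of the Almost-Exponential Time Hypothesis [14, Hypothesis 3 and Lemma 4]. We do not use the stronger Exponential Time Hypothesis, which [14] reports to have been refuted. Table 1 lists the results.

**Table 1.** Polynomial-time ratios for $(kTP)$ under the triangle inequality, for any fixed $\varepsilon>0$.

| Norm costs | Attainable | Not attainable | Hypothesis |
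|---|---|---|---|
| Symmetric | $2+\varepsilon$ | $2-\varepsilon$, for every $f$ | (H) |
| Invariant | $4+\varepsilon$ | $2-\varepsilon$, for every $f$; $4-\varepsilon$, for an explicit $f$ | (H) |
| Arbitrary, given with the input | $k-1$ | $k^{1-\varepsilon}$ | P $\ne$ NP |

The main result is the lower bound 4. It shows that, under (H), the two kinds of symmetry have different approximation thresholds. It also follows from the table that, under (H), the bound of [16] for sum costs is asymptotically optimal.

The ratios $2+\varepsilon$ and $4+\varepsilon$ concern real variables. Unlike the bounds in [16], they are not claimed for integer variables. The star, tour, tree and path costs of [16] are not convex in general and are not treated here.

Section 2 describes a heuristic, and Section 3 analyzes it. Section 4 constructs hard instances, and Section 5 derives the lower bounds.

## 2. The Hub-Profile heuristic

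In Sections 2 and 3, $f$ is an invariant norm cost. Fix an integer $\ell\ge1$ and a number $\varepsilon\in(0,\frac12]$ with $1/\varepsilon$ integral. For $\rho\in\mathbb R_+^k$ put
$$g(\rho)=f\big((\rho_r+\rho_s)_{r<s}\big).$$
The function $g$ is nondecreasing, convex, homogeneous and symmetric in its $k$ arguments.

A *hub list* $\eta$ is a nonempty list of at most $\ell$ elements of one cluster, with repetitions allowed. An element $i\in A_r$ is *compatible* with $\eta$ if $\eta$ contains no element of $A_r$ other than $i$. In that case $\varphi_\eta(i)$ denotes the mean distance from $i$ to the entries of $\eta$, where $d(i,i)=0$. For a cluster $a$ containing $\eta$, write $\varphi_\eta(a)=(\varphi_\eta(a(r)))_{r\in K}$. The triangle inequality gives
$$c_a\le g(\varphi_\eta(a)).\tag{1}$$

The sorted vectors $\varphi_\eta(a)$ will be rounded geometrically, a standard device in minimum-norm optimization (see Chakrabarty and Swamy [6]). For $l\in K$, let $b(l)$ be the largest number of the form $\lceil(1+\varepsilon)^p\rceil$, $p=0,1,\dots$, that does not exceed $l$. A *profile* for $\eta$ is a vector $\rho_1\ge\dots\ge\rho_k$ such that

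* $\rho_1=\varphi_\eta(i)$ for some compatible element $i$;
* $\rho_l=\rho_{b(l)}$ for all $l$;
* each $\rho_l$ equals $\rho_1(1+\varepsilon)^{-p}$ for an integer $p$ with $0\le p\le\lceil\log_{1+\varepsilon}(k/\varepsilon)\rceil$.

A *pattern* is a pair $\tau=(\eta,\rho)$ consisting of a hub list and a profile for it. The heuristic, denoted by $HP$, has two steps.

**Step 1.** For each pattern compute $g_\tau$ with $g(\rho)\le g_\tau\le(1+\varepsilon)g(\rho)$. Introduce a variable $\lambda_\tau\ge0$. Introduce a variable $y_{\tau il}\ge0$ for each compatible element $i$ and each *rank* $l\in K$ with $\varphi_\eta(i)\le\rho_l$. Minimize $\sum_\tau g_\tau\lambda_\tau$ subject to
$$
\sum_{i\in A_r}\sum_l y_{\tau il}=\lambda_\tau\ \ (\text{all }\tau,r),\qquad
\sum_i y_{\tau il}=\lambda_\tau\ \ (\text{all }\tau,l),\qquad
\sum_{\tau,l}y_{\tau il}=e_{ri}\ \ (r\in K,\ i\in A_r).\tag{2}
$$

**Step 2.** For each $\tau$, regard $y_{\tau il}$, $i\in A_r$, as the weight of an edge between index $r$ and rank $l$ in a bipartite multigraph. Decompose these weights into perfect matchings with coefficients summing to $\lambda_\tau$. Each matching selects a cluster $a$. Add its coefficient to $z_a$, which is initially zero.

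**Theorem 2.1.** *For fixed $\ell$ and $\varepsilon$, the heuristic runs in polynomial time. It returns a feasible solution $z$ whose cost is at most the optimal value in Step 1.*

**Proof.** There are $O(n^\ell)$ hub lists. Once $\rho_1$ is fixed, a profile is a monotone map between two chains of length $O(\varepsilon^{-1}\log(k/\varepsilon))$. Hence each hub list has at most $n(k/\varepsilon)^{O(1/\varepsilon)}$ profiles.

In Step 2 every vertex has weighted degree $\lambda_\tau$. By Birkhoff's theorem the decomposition exists, and it can be found in polynomial time. The last group of constraints in (2) makes $z$ feasible.

A cluster $a$ obtained from $\tau$ consists of compatible elements, so it contains $\eta$. Moreover, $\varphi_\eta(a)$ is bounded by a permutation of $\rho$. By (1), $c_a\le g(\rho)\le g_\tau$. □

## 3. A general worst-case analysis

For $u,v\in\mathbb R^N_+$, write $u\prec v$ if, for each $j$, the $j$ largest entries of $u$ sum to at most the $j$ largest entries of $v$. We use two standard facts [15]. First, $u\prec v$ if and only if $\sum_i(u_i-t)^+\le\sum_i(v_i-t)^+$ for all $t\ge0$. Second, $u\prec v$ implies $F(u)\le F(v)$ for every nondecreasing convex $F$ that is symmetric in its arguments. The all-ones vector is denoted by $\mathbf 1$.

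Let $\alpha$ be a number such that every cluster $a$ contains a hub list $\eta$ with
$$g(\varphi_\eta(a))\le\alpha\, c_a.\tag{3}$$

**Theorem 3.1.** $c(HP)\le(1+\varepsilon)^4\alpha\, OPT$.

**Proof.** Let $a$ and $\eta$ satisfy (3), and let $\varphi_1\ge\dots\ge\varphi_k$ be the entries of $\varphi_\eta(a)$. Put $\psi_l=\varphi_{b(l)}\ge\varphi_l$. Since $b(l)\ge\lceil l/(1+\varepsilon)\rceil$, we have for all $j$
$$\sum_{l\le j}\psi_l\le\int_0^j\varphi_{\lceil t/(1+\varepsilon)\rceil}\,dt\le(1+\varepsilon)\sum_{l\le j}\varphi_l .$$
Thus $\psi\prec(1+\varepsilon)\varphi$. Rounding the entries of $\psi$ upwards gives a profile $\rho$ with
$$\varphi\le\rho\le(1+\varepsilon)\psi+(\varepsilon\varphi_1/k)\mathbf 1 .$$
As $(\varphi_1/k)\mathbf 1\prec\varphi$, it follows that
$$g(\rho)\le\big((1+\varepsilon)^2+\varepsilon\big)g(\varphi)\le(1+\varepsilon)^3\alpha\, c_a .$$

Let $x$ be optimal for $(kTP)$. For each $a$, take the pattern $\tau=(\eta,\rho)$ just found. Add $x_a$ to $\lambda_\tau$, and to the $k$ variables $y_{\tau il}$ that give the elements of $a$ their ranks in the sorted order. This yields a solution of (2) of value at most $(1+\varepsilon)^4\alpha\,OPT$. Now apply Theorem 2.1. □

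**Example 3.1.** For diameter costs nothing is lost in rounding. Take any element of $a$ as the only hub, and take the constant profile $\rho=\varphi_1\mathbf 1$. Then $g(\rho)=2\varphi_1\le2c_a$. With $g_\tau=g(\rho)$ we get $c(HP)\le2\,OPT$.

The next proof uses the greedy matching that Hassin, Rubinstein and Tamir [13] applied to dispersion problems.

**Theorem 3.2.** *For every invariant norm cost, (3) holds with $\ell=1$ and $\alpha=4$.*

**Proof.** Write $d_{rs}$ for the entries of $d_a$. Repeatedly remove from $K$ a pair at maximum distance among the remaining indices, until at most one index is left. Let $\Delta_p$ be the distance of the $p$th pair. Let $h$ belong to the last pair, and take $a(h)$ as the hub. Let $\pi$ be the random permutation that swaps each pair independently with probability $\frac12$.

Consider $r\ne s$, where $r$ is removed in step $p$ and $s$ is not removed earlier. The indices $r$, $s$ and $h$ are all present at the start of step $p$, so $d_{rh}+d_{sh}\le2\Delta_p$.

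If $\{r,s\}$ is the $p$th pair, then $d_{\pi(r)\pi(s)}=\Delta_p$. Otherwise $\pi(r)$ is uniform on the $p$th pair and independent of $\pi(s)$, and the triangle inequality gives $\mathbb E\,d_{\pi(r)\pi(s)}\ge\Delta_p/2$. In both cases
$$d_{rh}+d_{sh}\le4\,\mathbb E\,d_{\pi(r)\pi(s)} .$$
Inequality (3) follows because $f$ is nondecreasing, homogeneous, convex and invariant. □

**Theorem 3.3.** *For every symmetric norm cost, (3) holds with $\ell=\varepsilon^{-3}+2\varepsilon^{-1}$ and $\alpha=(2+4\varepsilon)/(1-\varepsilon)$.*

**Proof.** Let $\Psi(t)$ be the mean of $(d_{rs}-t)^+$ over the pairs $r<s$, and put $\delta=\Psi(0)$. For $t\ge0$, the mean over all $(r,s)\in K^2$ is at most $\Psi(t)$.

Let $T=\{p\varepsilon\delta: p=0,\dots,\varepsilon^{-2}\}$. By Carathéodory's theorem there is a probability vector $w$ on $K$, with at most $\varepsilon^{-2}+2$ nonzero entries, such that
$$\sum_h w_h\frac1k\sum_r(d_{rh}-t)^+\le\Psi(t)\qquad(t\in T).$$
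Put $u_r=\sum_hw_hd_{rh}$. By convexity,
$$\frac1k\sum_r(u_r-t)^+\le\Psi(t)\qquad(t\in T).\tag{4}$$
In particular the mean of $u$ is at most $\delta$. Averaging $u_r\le d_{rs}+u_s$ over $s$ gives $u_r-\delta\le\frac1k\sum_sd_{rs}$. Hence
$$\frac1k\sum_r(u_r-\delta-t)^+\le\Psi(t)\qquad(t\ge0).\tag{5}$$

Define $v_r=(u_r-\varepsilon\delta)^+/(1+\varepsilon)$. We claim that $\frac1k\sum_r(v_r-t)^+\le\Psi(t)$ for all $t\ge0$.

* If $t\le\delta/\varepsilon$, choose $t'\in T$ with $t\le t'\le t+\varepsilon\delta$. Then $(v_r-t)^+\le(u_r-t')^+$, and the claim follows from (4) and $\Psi(t')\le\Psi(t)$.
* If $t>\delta/\varepsilon$, then $(v_r-t)^+\le(u_r-(1+\varepsilon)t)^+\le(u_r-\delta-t)^+$, and the claim follows from (5).

By convexity, the claim implies $\big(\frac12(v_r+v_s)\big)_{r<s}\prec d_a$. Since $f$ is symmetric, $g(v)\le2c_a$. Likewise $\delta\mathbf 1\prec d_a$ gives $g(\delta\mathbf 1)\le2c_a$. As $u\le(1+\varepsilon)v+\varepsilon\delta\mathbf 1$, we obtain $g(u)\le(2+4\varepsilon)c_a$.

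Finally, let $\eta$ contain $a(h)$ exactly $\lfloor\ell w_h\rfloor$ times. Its length lies between $(1-\varepsilon)\ell$ and $\ell$, so $\varphi_\eta(a)\le u/(1-\varepsilon)$. □

Choosing $\varepsilon$ small in Theorems 3.1–3.3 gives the first two upper bounds of Table 1.

## 4. A general lower-bound construction

As in birthday repetition [1], and most closely as in Dinur and Manurangsi [8], the elements of our instances are partial solutions of a constraint system. Two further properties are needed here. For a satisfiable formula, cheap clusters must meet demands that are fixed without knowing a satisfying assignment. For an unsatisfiable formula, we must control paths of length three, which may pass through elements outside the cluster.

We start from Dinur's PCP theorem [7], in the form stated in [8, Theorem 6].

*There are constants $\beta>0$ and $B$, and a polynomial-time map that sends a 3SAT formula with $m_0$ clauses to a 3SAT formula $\Phi$ with $m\le m_0(\log m_0)^{O(1)}$ clauses, in which each variable occurs in at most $B$ clauses. If the first formula is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\beta m$ clauses of $\Phi$.*

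We call these the *positive* and the *negative* case. Distinguishing them in time $2^{O(m^{1-\gamma})}$ contradicts (H). We may assume that $m$ is large and that no clause is a tautology. Then each clause $C$, with variable set $V_C$, has exactly one violating assignment $z_C\in\mathbb F_2^{V_C}$.

We first mask the assignment by secret sharing and random permutations, techniques from zero-knowledge proofs (cf. [9, 11]). The *unknowns* are:

* bits $w_{v,1},\dots,w_{v,B+1}$ for each variable $v$;
* vectors $\sigma_{C,0},\dots,\sigma_{C,B+1},\xi_C,\zeta_C\in\mathbb F_2^{V_C}$ and a permutation $\pi_C$ of $\mathbb F_2^{V_C}$ for each clause $C$.

Clause $C$ has the following *constraints*, whose *types* are numbered $1,\dots,B+4$:
$$\sigma_{C,p}=\sigma_{C,p-1}+(w_{v,p})_{v\in V_C}\qquad(p=1,\dots,B+1),$$
$$\xi_C=\pi_C(\sigma_{C,0}+z_C),\qquad \zeta_C=\pi_C(\sigma_{C,B+1}),\qquad \xi_C\ne\zeta_C .$$
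If all of them hold, then the truth assignment $v\mapsto\sum_pw_{v,p}$ satisfies $C$. A *solution* of a set $T$ of constraints is an assignment to the unknowns occurring in $T$ that satisfies $T$.

**Lemma 4.1.** *In the positive case there is a random solution of the whole system with the following property. If $T$ contains at most one constraint of each clause, then its restriction to the unknowns of $T$ is uniform on the solutions of $T$.*

**Proof.** Fix a satisfying assignment of $\Phi$. Choose the bits uniformly, subject to $\sum_pw_{v,p}$ being the value of $v$. Choose all $\sigma_{C,0}$ and $\pi_C$ uniformly and independently. The equations determine the other unknowns, and $\xi_C\ne\zeta_C$ holds because $C$ is satisfied.

At most $B$ of the $B+1$ bits of any variable occur in $T$. So the bits occurring in $T$ are uniform and independent.

Now condition on all bits. The remaining unknowns of different clauses are independent. Each $\sigma_{C,p}$ is uniform and independent of $\pi_C$, and $(\xi_C,\zeta_C)$ is a uniform pair of distinct vectors. Hence the remaining unknowns of any single constraint are uniform among the values that satisfy it. The number of such values does not depend on the bits, and the lemma follows. □

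Next we distribute the constraints over the indices. Let $Q$ be a large power of 2, and suppose that $\log_2k\le Q^{426}$.

By [2], one can construct in polynomial time a multiset of $N$-bit strings, of size polynomial in $\kappa$, $\log N$ and $1/\delta$, in which every pattern on $j\le\kappa$ positions has frequency within $\delta$ of $2^{-j}$. Take $N=k\log_2Q$, $\kappa=12\log_2Q$ and $\delta=Q^{-27}$. This gives a matrix with rows indexed by $K$, entries in $\{1,\dots,Q\}$ and $J\le Q^c$ columns, where $c\ge426$ is an absolute constant, such that

$$\text{any prescribed entries in } j\le12 \text{ rows occur in a fraction } Q^{-j}\pm Q^{-27}\text{ of the columns.}\tag{6}$$

Put $\gamma=1/(3c)$, and fix $Q$ by $m^\gamma\le Q<2m^\gamma$. Then $J$ and $\log_2k$ are at most $\sqrt m$. Assign the clauses to the columns, at most $2m/J$ to each.

Index $r$ *holds* the constraint of type $p$ of clause $C$ if the entry in row $r$ and in the column of $C$ equals $p$. It *sees* the unknowns of the constraints that it holds. Let $T_r$ be the set of constraints held by $r$. This set has at most one constraint of each clause, and $|T_r|=O(m/Q)$ by (6).

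A family of subsets of $K$ *covers* a constraint if, for some set in the family, every member of that set holds the constraint. The next lemma is a version of the intersection disperser property of [8].

**Lemma 4.2.** *Let $P_1,\dots,P_t$, $t\le Q^{21}$, be pairwise disjoint, possibly empty, sets of at most 6 indices each. Then at most $8(B+4)mQ^6/t$ clauses have a constraint that this family does not cover.*

**Proof.** Fix a type $p$ and choose a column uniformly. Let $X_j=Q^{|P_j|}$ if all rows of $P_j$ have the entry $p$ in this column, and let $X_j=0$ otherwise. By (6),
$$\mathbb E(X_j-1)^2\le Q^6,\qquad \mathbb E(X_j-1)(X_{j'}-1)\le3Q^{-15}\quad(j\ne j').$$
So the probability that all $X_j$ vanish is at most
$$\mathbb E\Big(\frac1t\sum_jX_j-1\Big)^2\le \frac{Q^6}t+3Q^{-15}\le\frac{4Q^6}t .$$
There are $B+4$ types, and each column has at most $2m/J$ clauses. □

Given a graph $\Gamma$ on $K$, we define the instance $I(\Gamma)$ as follows.

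* $A_r$ is the set of solutions of $T_r$, which is always nonempty, and $e_{ri}=1/n_r$.
* Elements $i\in A_r$ and $j\in A_s$ are joined by an edge if $rs$ is an edge of $\Gamma$ and $i,j$ agree on their common unknowns.
* $d(i,j)$ is the minimum of 4 and the distance between $i$ and $j$ in the resulting graph.

Then $d$ is a metric, and the instance can be built in time $2^{O(m^{1-\gamma})}$. Restricting the random solution of Lemma 4.1 to the sets $T_r$ gives a random cluster with uniform marginals. This proves the following.

**Corollary 4.3.** *In the positive case, $I(\Gamma)$ has a feasible solution all of whose clusters satisfy $d(a(r),a(s))=1$ for every edge $rs$ of $\Gamma$.*

For the negative case, fix any cluster $a$. Distinct indices $r,s$ are *close* if $d(a(r),a(s))\le3$. For each close pair fix a shortest path between $a(r)$ and $a(s)$, and let $Z_{rs}=Z_{sr}$ be the set of indices of its vertices. Thus $r,s\in Z_{rs}$ and $|Z_{rs}|\le4$. If every member of $Z_{rs}$ sees some unknown, then $a(r)$ and $a(s)$ give it the same value.

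The following lemma says that a few indices meet almost all of these paths. Put $L=Q^{212}$.

**Lemma 4.4.** *In the negative case, for every $S\subseteq K$ with $|S|\ge L$ there is a set $H\subseteq K$ with $|H|\le L$ that has the following property. For every $s\in K$, fewer than $|S|/Q$ indices $r\in S$ are close to $s$ and satisfy $Z_{rs}\cap H=\emptyset$.*

**Proof.** Suppose not. Put $t=Q^7$, $\theta_1=1/Q$ and $\theta_{b+1}=\theta_b^2/Q^{29}$. Then $\theta_3=Q^{-91}$ and $\theta_4=Q^{-211}$, so $\theta_4|S|\ge Q$.

*Disjoint kernels.* For $j=1,\dots,6Q^{98}$ we construct an index $s_j$, a set $R_j\ni s_j$ with $|R_j|\le3$, and a set $S_j\subseteq S$.

At step $j$, the set $H=R_1\cup\dots\cup R_{j-1}$ has at most $L$ members. By our supposition there are an index $s_j$ and a set $S'\subseteq S$ with $|S'|\ge\theta_1|S|$, such that each $r\in S'$ is close to $s_j$ and $Z_{rs_j}\cap H=\emptyset$. Let $R_j\ni s_j$ be a largest set for which
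$$S_j=\{r\in S':R_j\subseteq Z_{rs_j}\}$$
has at least $\theta_{|R_j|}|S|$ members. The set $\{s_j\}$ qualifies, so $R_j$ exists.

If $|R_j|=4$, then $S_j\subseteq R_j$, which contradicts $\theta_4|S|\ge Q$. So $|R_j|\le3$. Also $R_j$ is disjoint from $H$, because $S_j\ne\emptyset$. By maximality,

$$\text{each index outside }R_j\text{ lies in }Z_{rs_j}\text{ for fewer than }\theta_{|R_j|+1}|S|\text{ indices }r\in S_j.\tag{7}$$

Some size $b\le3$ occurs as $|R_j|$ at least $2Q^{98}$ times. Keep exactly $N=2t/\theta_b$ steps $j$ with this size.

*Large intersections.* We use dependent random choice [10]. Call a pair $j,j'$ *thin* if $|S_j\cap S_{j'}|<\theta_b^2|S|/(2t)$. For uniform $r\in S$, the set $\{j:r\in S_j\}$ has expected size at least $\theta_bN=2t$. The expected number of thin pairs in it is at most $\frac12N^2\theta_b^2/(2t)=t$. Choose $r$ for which the size exceeds the number of thin pairs by at least $t$, and delete one member of each thin pair. We obtain a set $Y$ of exactly $t$ steps that contains no thin pair.

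*Disjoint connections.* Fix distinct $j,j'\in Y$. For $r\in S_j\cap S_{j'}$ put
$$P_r=(Z_{rs_j}\cup Z_{rs_{j'}})\setminus(R_j\cup R_{j'}).$$
Then $|P_r|\le6$. By (7), each index lies in $P_r$ for fewer than $2\theta_{b+1}|S|$ values of $r$. Choose pairwise disjoint sets $P_r$ greedily. Each choice excludes at most $12\theta_{b+1}|S|$ values of $r$, including the chosen one. So we can make at least
$$\frac{\theta_b^2}{24t\,\theta_{b+1}}=\frac{Q^{22}}{24}\ge Q^{21}$$
choices. Let $\mathcal P_{jj'}$ be the family formed by the first $Q^{21}$ of them.

*Decoding.* Call a clause *good* if each of its constraints is covered by $(R_j)_{j\in Y}$ and by every family $\mathcal P_{jj'}$. By Lemma 4.2, the number of other clauses is at most
$$8(B+4)m\Big(\frac{Q^6}{t}+t^2\frac{Q^6}{Q^{21}}\Big)=\frac{16(B+4)m}{Q}<\beta m .$$

For each unknown, take the first $j\in Y$ such that all members of $R_j$ see it, and give it the value it has in $a(s_j)$. If there is no such $j$, give it any value.

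Consider a constraint of a good clause. It is held by all members of some $R_j$, $j\in Y$, and so $a(s_j)$ satisfies it. Take one of its unknowns, and suppose that its value was taken from $a(s_{j'})$ with $j'\ne j$. For some $P_r$ in $\mathcal P_{jj'}$, all members of $P_r$ hold the constraint. Therefore every member of
$$Z_{rs_j}\cup Z_{rs_{j'}}\subseteq R_j\cup R_{j'}\cup P_r$$
sees the unknown. It thus has the same value in $a(s_j)$, $a(r)$ and $a(s_{j'})$.

Our assignment consequently agrees with $a(s_j)$ on the whole constraint, and satisfies it. The truth assignment $v\mapsto\sum_pw_{v,p}$ then satisfies every good clause. It violates fewer than $\beta m$ clauses, a contradiction. □

## 5. Some specific classes of cost functions

We first take $\Gamma$ to be complete.

**Theorem 5.1.** *Assume (H). Let $f$ be any invariant norm cost, and let $\varepsilon>0$. No polynomial-time algorithm for $(kTP)$ with cost $f$ has ratio $2-\varepsilon$ on all instances satisfying the triangle inequality.*

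**Proof.** Let $k=QL$, and let $\Gamma$ be the complete graph. Write $\delta_a$ for the mean entry of $d_a$. Averaging $d_a$ over all renumberings of $K$ shows that $c_a\ge\delta_af(\mathbf 1)$. Note that $f(\mathbf 1)>0$.

In the positive case, Corollary 4.3 gives $OPT\le f(\mathbf 1)$. An algorithm with ratio $2-\varepsilon$ therefore outputs some cluster with $\delta_a\le2-\varepsilon$.

In the negative case, apply Lemma 4.4 to any cluster $a$, with $S=K$. A pair at distance 1 has $Z_{rs}=\{r,s\}$. So at most $k^2/Q+2Lk=3k^2/Q$ ordered pairs are at distance 1, and all other pairs are at distance at least 2. Thus $\delta_a\ge2-6/Q>2-\varepsilon$ for large $m$.

Inspecting the output distinguishes the two cases in time $2^{O(m^{1-\gamma})}$, contrary to (H). □

Together with Theorem 3.3, this shows that under (H) every symmetric norm cost has threshold exactly 2.

We now give an invariant cost with threshold 4. Define
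$$
f^*(d)=\max\Big\{\sum_{r\ne s}d_{rs}X_{rs}\ :\ X\succeq0,\ \ X_{rs}\ge0,\ \ \sum_{r,s}X_{rs}\le1,\ \ \operatorname{tr}X\le\frac1{\lceil k^{2/3}\rceil}\Big\},
$$
where $X$ ranges over symmetric $k\times k$ matrices. For $|S|\ge k^{2/3}$, the matrix $\mathbf 1_S\mathbf 1_S^T/|S|^2$ is feasible. So $f^*$ is a semidefinite relaxation of the largest mean distance within a set of at least $k^{2/3}$ elements of the cluster.

The function $f^*$ is invariant, and it is a maximum of linear functions with nonnegative coefficients. The feasible region is bounded and contains a ball of radius $k^{-O(1)}$. Hence the ellipsoid method [12] evaluates $f^*$ in polynomial time to any fixed relative accuracy. Thus $f^*$ is an invariant norm cost.

**Theorem 5.2.** *Assume (H), and let $\varepsilon>0$. No polynomial-time algorithm for $(kTP)$ with cost $f^*$ has ratio $4-\varepsilon$, even if the distances form a metric with nonzero values in $\{1,2,3,4\}$.*

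**Proof.** Put $q=QL$, and identify $K$ with the vector space $\mathbb F_Q^{3qL}$. Then $\log_2k\le Q^{426}$, as required in Section 4. Distinct $r,s$ are adjacent in $\Gamma$ if their standard inner product $\langle r,s\rangle$ is nonzero. We prove that
$$OPT\le1+6/Q\quad\text{in the positive case,}\tag{8}$$
$$c_a\ge4-60/Q\quad\text{for every cluster $a$ in the negative case.}\tag{9}$$
For large $m$, an algorithm with ratio $4-\varepsilon$, followed by an approximate evaluation of its output, then distinguishes the two cases. This contradicts (H).

*Proof of (8).* Let $U_{rs}=1$ if $\langle r,s\rangle=0$, and $U_{rs}=0$ otherwise. The matrix $U$ is the mean of the matrices $(\chi(\langle r,s\rangle))_{r,s}$ over the $Q$ additive characters $\chi$ of $\mathbb F_Q$. For nontrivial $\chi$, the rows of this matrix are orthogonal and have length $\sqrt k$. Hence $U-\mathbf 1\mathbf 1^T/Q$ has spectral norm at most $\sqrt k$. Every feasible $X$ therefore satisfies
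$$\sum_{r,s}U_{rs}X_{rs}\le\frac1Q+\sqrt k\operatorname{tr}X\le\frac1Q+k^{-1/6}\le\frac2Q .$$
The clusters of Corollary 4.3 have $d(a(r),a(s))\le1+3U_{rs}$, and (8) follows.

*Proof of (9).* Fix $a$, and put $\mu=k^{2/3}=Q^{2qL}$. We choose disjoint sets $S_1,\dots,S_q$ of $\mu$ indices each, together with sets $H_1,\dots,H_q$. At step $p$, take $S_p$ orthogonal to $H_1\cup\dots\cup H_{p-1}$, and let $H_p$ be the set that Lemma 4.4 provides for $S_p$. There is room for $S_p$, because the orthogonal subspace has at least $Q^{3qL-(q-1)L}=Q^L\mu\ge q\mu$ members.

Let $S=S_1\cup\dots\cup S_q$, and let $H_0$ be the set that Lemma 4.4 provides for $S$. We count the close pairs $r\in S_i$, $s\in S_l$ with $i<l$.

By Lemma 4.4, at most $|S|^2/Q$ of them, over all $i$ and $l$, have $Z_{rs}\cap H_i=\emptyset$. The same bound holds with $H_l$, and with $H_0$, in place of $H_i$. At most $(q+1)L|S|\le|S|^2/Q$ of them have $r$ or $s$ in $H_0\cup\dots\cup H_q$.

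For every remaining pair, each of $H_i$, $H_l$ and $H_0$ contains the index of an interior vertex of its path. Let $u$ be the index of the vertex next to $a(r)$, and let $v$ be the index of the vertex next to $a(s)$. These are the only interior indices, and they may coincide.

For $h\in H_1\cup\dots\cup H_q$, let the *level* of $h$ be the least $p\ge1$ with $h\in H_p$. If such an $h$ is adjacent in $\Gamma$ to a member of $S_p$, then its level is at least $p$, by the choice of $S_p$.

Since $v$ is adjacent to $s\in S_l$ and $l>i$, we have $v\notin H_i$. Hence $u\in H_i$. As $u$ is adjacent to $r\in S_i$, its level is exactly $i$. There are now two possibilities.

* $u\in H_l\cup H_0$. Then $i$ is the level of a member of $H_l\cup H_0$. For each $l$ this leaves at most $2L$ values of $i$.
* $u\notin H_l\cup H_0$. Then $v\in H_l\cap H_0$, and $v$ has level exactly $l$. So $l$ is the level of a member of $H_0$, which leaves at most $L$ values of $l$.

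The remaining pairs thus come from at most $3Lq$ pairs $(i,l)$. Their number is at most $3Lq\mu^2=3|S|^2/Q$.

In total, at most $7|S|^2/Q$ unordered pairs from different sets $S_i$ are close. A fraction $1/q$ of $S\times S$ lies within a single $S_i$. So all but a fraction $15/Q$ of the ordered pairs in $S\times S$ are at distance 4. The matrix $X=\mathbf 1_S\mathbf 1_S^T/|S|^2$ now gives (9). □

Finally we drop invariance. The ratio $k-1$, proved in [16] for the diameter, then extends to every norm cost, and its exponent cannot be lowered unless P = NP.

**Theorem 5.3.** (i) *For every norm cost, the ratio $k-1$ is attainable in polynomial time on instances satisfying the triangle inequality.*

(ii) *Let $c_a=\max_{rs\in E}d(a(r),a(s))$, where the set $E$ of pairs is part of the input. Unless* P = NP, *no polynomial-time algorithm has ratio $k^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$. This holds even if the triangle inequality is satisfied and all $n_r\le6$.*

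**Proof.** (i) Scale the total demand to 1. Let $W_{rs}$ be the optimal value of the two-index transportation problem between $A_r$ and $A_s$. Every feasible $x$ has $\sum_ax_ad_a\ge W$, so $OPT\ge f(W)$ by convexity and monotonicity.

Let $T$ be a minimum spanning tree of $K$ with respect to $W$. Combine optimal two-index solutions for the edges of $T$ into a feasible solution $z$ that has them as its projections. This is done by adding one leaf at a time and applying the north-west corner rule at each element of the neighbouring set, as in Step 2 of the Single-Hub heuristic [16]. Each addition increases the number of nonzero variables by at most $n^2$.

Every edge $e$ on the path from $r$ to $s$ in $T$ has $W_e\le W_{rs}$. If $e\in T$, $W_e=0$ and $z_a>0$, then $(d_a)_e=0$. For $z_a>0$, the triangle inequality therefore gives
$$d_a\le\Big(\sum_{e\in T,\ W_e>0}\frac{(d_a)_e}{W_e}\Big)W .$$
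Each term in the sum has mean 1 under $z$. Hence $z$ costs at most $(k-1)f(W)$.

(ii) We reduce from 3-colourability. Let $G$ be a graph with at least one edge, and let $N$ be its total number of vertices and edges. Put $M=(2N)^{\lceil1/\varepsilon\rceil}$. Replace every edge by a path with $2M$ edges, and let $(K,E)$ be the resulting graph. Then $k\le2MN\le M^{1+\varepsilon}$, so $k^{1-\varepsilon}<M$.

Take unit coordinate vectors $\mathbf e_{v,j}$ for the vertices $v$ of $G$ and the colours $j\in\{1,2,3\}$, and use the $\ell_\infty$-distance. A vertex $v$ of $G$ receives the three points $2M\mathbf e_{v,j}$. The $p$th interior vertex of the path from $u$ to $v$ receives the six points
$$(2M-p)\,\mathbf e_{u,j}+p\,\mathbf e_{v,j'},\qquad j\ne j'.$$
All demands are $e_{ri}=1/n_r$.

A proper colouring of $G$ defines a cluster of cost 1. The six permutations of the colours, each with weight $\frac16$, give a feasible solution. So $OPT\le1$ if $G$ is 3-colourable.

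Conversely, consider a cluster of cost less than $M$. On the path from $u$ to $v$, the colour $j$ cannot change between positions $0$ and $M$, where its coefficient is at least $M$. Likewise $j'$ cannot change between positions $M$ and $2M$. At position $M$ the two colours differ, so the cluster defines a proper colouring. Thus $OPT\ge M$ if $G$ is not 3-colourable. □

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, Proceedings of the 29th IEEE Conference on Computational Complexity (2014) 44–55.

[2] N. Alon, O. Goldreich, J. Håstad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, Random Structures Algorithms 3 (1992) 289–304.

[3] J.M. Altschuler and E. Boix-Adserà, Hardness results for multimarginal optimal transport problems, Discrete Optim. 42 (2021) 100669.

[4] V. Bafna, E.L. Lawler and P.A. Pevzner, Approximation algorithms for multiple sequence alignment, Theoret. Comput. Sci. 182 (1997) 233–244.

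[5] H.-J. Bandelt, Y. Crama and F.C.R. Spieksma, Approximation algorithms for multidimensional assignment problems with decomposable costs, Discrete Appl. Math. 49 (1994) 25–50.

[6] D. Chakrabarty and C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, Proceedings of the 51st ACM Symposium on Theory of Computing (2019) 126–137.

[7] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

[8] I. Dinur and P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, arXiv:1805.03867 (2018).

[9] C. Dwork, U. Feige, J. Kilian, M. Naor and S. Safra, Low communication 2-prover zero-knowledge proofs for NP, Proceedings of CRYPTO '92, 215–227.

[10] J. Fox and B. Sudakov, Dependent random choice, Random Structures Algorithms 38 (2011) 68–99.

[11] O. Goldreich, S. Micali and A. Wigderson, Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems, J. ACM 38 (1991) 691–729.

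[12] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer, Berlin, 1988).

[13] R. Hassin, S. Rubinstein and A. Tamir, Approximation algorithms for maximum dispersion, Oper. Res. Lett. 21 (1997) 133–137.

[14] P. Manurangsi, Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph, arXiv:1611.05991, version of October 2026.

[15] A.W. Marshall and I. Olkin, Inequalities: Theory of Majorization and Its Applications (Academic Press, New York, 1979).

[16] M. Queyranne and F.C.R. Spieksma, Approximation algorithms for multi-index transportation problems with decomposable costs, Discrete Appl. Math. 76 (1997) 239–253.
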